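# The Exact Price of Robust Deployment in Multi-Armed Bandit Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit experiment on $T$ users, after which a single arm is deployed to $N$ more. Rewards may vary arbitrarily over time, there is no prior, and regret is counted over all users. The smallest total regret that can be guaranteed with high probability has the same order as under stationary rewards. Our main result is the exact cost of such a guarantee when rewards turn out to be stationary. For large $N/T$, insuring against regret above $R$ with confidence $1-\delta$ costs $(\Gamma+o(1))(N/T)^2\log(1/\delta)\log(T/R)$, and one algorithm attains this on every instance. The constant $\Gamma$ is explicit, and it depends on comparisons between pairs of inferior arms.

## 1 Introduction

A multi-armed bandit algorithm saves effort by neglecting arms that look inferior. This is risky when the experiment must end with one standardized decision and rewards change over time. An arm that trails on Monday may have caught up by Friday. Its weekly average then depends on Monday's rewards, which can no longer be measured.

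Qin and Russo [2022] give a Bayesian resolution. Their deconfounded Thompson sampling plays each arm with probability at least half of $\alpha_{t,i}$, the posterior probability that it is the best arm $I^*$ to deploy. The identity $\mathbb E[1/\alpha_{t,I^*}]=k$ then shows that, on average over the prior, the eventual winner among the $k$ arms is not neglected. They caution that this need not protect against reward patterns the prior fails to anticipate. They also suggest adding the regret incurred during the experiment to the objective.

We ask what remains of their guarantee when that regret is counted and the prior is removed. *How much must an experimenter keep sampling arms that are plainly losing, in order to protect the welfare of all users against every reward pattern?*

The answer rests on a substitute for the identity above. A neglected arm can become relevant only by making a comeback. An adaptive experimenter profits from a comeback, and the profit can pay for a less accurate final decision. Each arm must be measured just precisely enough for this accounting to balance.

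### 1.1 Our contributions

Write $\lambda=N/T$. First, Section 6 shows that total regret $O\big((1+\lambda)\sqrt{kT\log(k/\delta)}\big)$ can be guaranteed for arbitrary rewards. For $\lambda\ge1$ and small $\delta$, this order is optimal even for stationary rewards. Bounding the regret of the two phases separately cannot give better than order $N^{2/3}$, which is larger when $T\le N\ll T^{3/2}$.

Second, and mainly, Section 7 determines the cost of robustness on each stationary instance. Let $\lambda\to\infty$, and consider algorithms whose total regret exceeds $R$ with probability at most $\delta$ in every environment. The least expected regret they can have on an instance $\nu$ with gaps $\Delta_i$ and variances $\sigma_i^2$ is
$$(\Gamma_\nu+o(1))\,\lambda^2\log(1/\delta)\log(T/R),$$
where
$$\Gamma_\nu=\inf\Big\{\sum_i\Delta_in_i\;:\;n\in(0,\infty)^k,\quad \frac{\sigma_i^2}{n_i}+\frac{\sigma_j^2}{n_j}\le\max\{\Delta_i,\Delta_j\}^2\ \text{ for all } i\ne j\Big\}.\tag{1}$$
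This holds for all budgets from just above the smallest feasible order up to $R=o(T)$.

Third, we show that the factor $\lambda^2\log(T/R)$ remains if robustness is required only in expectation. There our bounds match up to a factor $O(\log k)$, provided $\lambda^2\gg\log T$.

For illustration, take $N=T^{5/4}$ and $\delta=1/T$. A randomized controlled trial (RCT) has regret of order $T$, and separate guarantees give at best $T^{5/6}$. Our algorithm guarantees $T^{3/4}\log T$ in every environment. On stationary instances it pays $(\Gamma_\nu/4+o(1))\sqrt T\log^2T$, and no algorithm with the same guarantee pays less.

## 2 Related literature

**Best of both worlds without deployment.** Bubeck and Slivkins [2012] introduced algorithms with low cumulative regret in both stationary and adversarial environments. We borrow their plan of sampling inferior arms at a rate proportional to $1/t$, testing for stationarity, and switching to Exp3.P [Auer et al., 2002] when a test fails. Zimmert and Seldin [2021] obtain optimal orders in expectation.

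The closest earlier results are those of Auer and Chiang [2016] and Lee et al. [2021]. They show that high-probability robustness raises stationary regret from order $\log T$ to order $\log^2T$, because exploration must be repeated at every time scale. That idea also underlies our factor $\log(T/R)$. These papers treat $\lambda=0$ and determine orders of growth. To our knowledge, the dependence on $\lambda$, the program (1), and the sharp constant are new.

**Negative regret.** Agarwal et al. [2017] use negative regret to pay for the variance of importance weighting. Lee et al. [2021, Assumption 1] note that high-probability adversarial algorithms have regret bounds from which a constant multiple of the estimation error can be subtracted. Our Lemma 2 is this property with a large multiplier, so Result 1 is a new use of a known mechanism.

**Post-experiment decisions.** Abbasi-Yadkori et al. [2018] and Maynard-Zhang et al. [2026] identify the best arm in hindsight without charging for regret during the experiment. Bubeck et al. [2009] and Zhong et al. [2023] study the conflict between the two criteria when each is constrained separately. The latter also consider adversarial rewards. Qin and Russo [2024] optimize a combined objective under stationarity. Jiang et al. [2026] allow rewards to shift between experiment and commitment. Sahu and Wells [2026] trade dynamic regret against inference about current effects under smooth drift.

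## 3 Problem formulation

There are $k\ge2$ arms and $T$ periods. An *environment* is an array $\nu=(\nu_{t,i})$ of distributions on $[0,1]$ with means $\mu_{t,i}$. It is fixed in advance and otherwise arbitrary. Point masses are allowed, so every oblivious adversary is covered.

Let $G_i=\sum_{t=1}^T\mu_{t,i}$ and $I^*\in\arg\max_iG_i$. Deploying arm $i$ earns $G_i/T$ per user. This is the latent-confounder model of Qin and Russo [2022, Example 1], with bounded rewards and no prior.

**Sequential learning.** In period $t$, the algorithm chooses $I_t$ using past observations and private randomness. It observes a fresh draw $Y_t\sim\nu_{t,I_t}$. After period $T$ it deploys an arm $\hat I$ to $N=\lambda T$ users. It knows $T$ and $N$.

**Performance measures.** Let $A=\sum_t\mu_{t,I_t}$. The welfare lost, relative to giving all $T+N$ users the best arm, is
$$\mathrm{Reg}=\underbrace{G_{I^*}-A}_{\mathrm{Reg}_{\rm exp}}+\underbrace{\lambda(G_{I^*}-G_{\hat I})}_{\mathrm{Reg}_{\rm dep}}.$$

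**Definition 1.** An algorithm is *$(R,\delta)$-robust* if $\mathbb P_\nu(\mathrm{Reg}>R)\le\delta$ in every environment. It is *$R$-robust in expectation* if $\mathbb E_\nu[\mathrm{Reg}]\le R$ in every environment.

The term $\mathrm{Reg}_{\rm exp}$ can be negative, but it is at least $-\mathcal C$, where $\mathcal C=\sum_t\max_i\mu_{t,i}-G_{I^*}\le T$ is the cost of standardization. Hence $\mathrm{Reg}\le R$ implies that the deployed arm loses at most $(R+\mathcal C)/N$ per user.

**Stationary instances.** A *stationary instance* has $\nu_{t,i}=\nu_i$, with means $\theta_i$, variances $\sigma_i^2>0$ and a unique best arm. In the analysis we label that arm 1. Write $\Delta_i=\theta_1-\theta_i$, $\Delta_{ij}=\max\{\Delta_i,\Delta_j\}$ and $\Delta_{\min}=\min_{i\ne1}\Delta_i$. Throughout,
$$\ell=\log(1/\delta),\qquad L=\log(T/R).$$

## 4 Comebacks and the failure of separate guarantees

One might try to bound the two terms of the regret one at a time. The next lemma, a trade-off of a familiar kind, shows the limit of that approach. Its proof is in Appendix A.

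**Lemma 1.** *For each stationary instance $\nu$ there are $c,B_0>0$ with the following property. If $T\ge3$, $B\ge B_0$ and $\mathbb E_\nu[\mathrm{Reg}_{\rm exp}]\le B$, then $\mathbb E[\mathrm{Reg}_{\rm dep}]\ge cN/\sqrt B$ in some environment.*

The two worst cases therefore sum to at least order $N^{2/3}$. They occur in different environments, however, as the following informal example shows.

**Example 1 (Two days).** The first day lasts $t$ periods, during which arm 2 trails arm 1 by $\Delta$ per period. On the second day arm 2 is better, and it finishes nearly level with arm 1. An experimenter who mostly played each day's better arm cannot tell which total is larger. But that experimenter is about $\Delta t$ ahead of both arms. This lead pays for deploying an arm whose total falls short by $\Delta t/\lambda$.

The example suggests that each arm's cumulative deficit must be known to relative accuracy $1/\lambda$. This must hold at all times, since the second day could begin at any moment.

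## 5 Audited exploitation

The first ingredient is Exp3.P with an inflated exploration bonus.

**Algorithm 1 (Inflated Exp3.P).** The inputs are $\kappa\ge0$ and $\delta'\in(0,1)$. Set $S=\sqrt{kT\log(3k/\delta')}$ and $b=S/(kT)$. Play arm $i$ with probability $p_{t,i}=(1-2kb)w_{t,i}+2b$, where $w_t$ is the probability vector with
$$w_{t,i}\propto\exp\Big(b\sum_{s<t}z_{s,i}\Big),\qquad z_{s,i}=\frac{Y_s\mathbf 1\{I_s=i\}+(\kappa+1)b}{p_{s,i}}.$$
Report the estimates $\hat G_i=\sum_tY_t\mathbf 1\{I_t=i\}/p_{t,i}$.

Our main algorithm plays the apparent best arm while gathering two separate streams of data. A thin *monitor* stream checks that rewards remain roughly stationary. A thicker *audit* stream estimates cumulative rewards precisely.

**Algorithm 2 (Audited exploitation).** Besides $R$ and $\delta$, the inputs are $\epsilon\in(0,1/100]$ and an intensity $K$. Set $M=\lceil\sqrt{K\ell}\,\rceil$ and $u_t=t+R/2$.

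1. *Pilot.* Play each arm $M$ times. Let $m_i$ be its empirical mean, and let $v_i$ be its empirical variance plus $\epsilon$. Let the *leader* $a$ maximize $m_i$. Put $d_i=m_a-m_i$ and $d_{ij}=\max\{d_i,d_j\}$. If $d_i<\epsilon$ for some $i\neq a$, set $\tau=kM$ and go to step 4. Otherwise let $n\in(0,\infty)^k$ solve
$$\min\ \sum_i(d_i+\epsilon)n_i\quad\text{subject to}\quad v_i/n_i+v_j/n_j\le d_{ij}^2\quad(i\ne j).\tag{2}$$

2. *Main phase.* Period $t$ *monitors* arm $i$ with probability $M/u_t$, for each $i$. Given that it monitors no arm, it *audits* arm $i$ with probability $\rho_{t,i}=Kn_i/u_t$, for each $i$. These outcomes are mutually exclusive and are drawn independently across periods. Play the monitored or audited arm if there is one, and the leader otherwise.

3. *Alarm.* Track the following sums over periods $s\le t$ that monitor arm $i$:
$$D_{t,i}=\sum_s\frac{u_s}{M}(Y_s-m_i),\qquad Q_{t,i}=\sum_s\frac{u_s^2}{M}\big[(Y_s-m_i)^2-v_i\big].$$
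End the main phase at the first time $\tau$ at which $|D_{\tau,i}|>\epsilon^2u_\tau$ or $Q_{\tau,i}>\epsilon^2u_\tau^2$ for some $i$. If there is no such time, set $\tau=T$.

4. *Fallback.* Run Algorithm 1 on the periods after $\tau$, with $\kappa=\lambda/\epsilon$ and $\delta'=\delta^3$. Call its estimates $\hat G^1_i$. They are zero if $\tau=T$.

5. *Deployment.* Deploy a maximizer of $\hat G_i^0+\hat G^1_i$, where
$$\hat G_i^0=\tau m_i+\sum_{s\le\tau:\ s\text{ audits }i}\frac{Y_s-m_i}{\rho_{s,i}}.$$

**Notable features.** Audit data never influence the alarm. Given the pilot and the monitor stream, the audit is a non-adaptive experiment of fixed length, which permits a sharp tail bound. The monitor needs only constant relative accuracy, so its cost is of lower order.

## 6 Result 1: robustness without a prior

### 6.1 Performance guarantee

**Proposition 1.** *Let $R=(4\lambda+22)\sqrt{kT\log(3k/\delta)}$ and suppose $R\le T$. Run Algorithm 1 with $\kappa=2\lambda+1$ and $\delta'=\delta$, and deploy a maximizer of $\hat G_i$. This procedure is $(R,\delta)$-robust.*

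When $R>T$, the experiment is cheap relative to the budget, and an RCT already has regret $O(R)$.

**Remark 1 (Tightness).** Under stationarity $\mathrm{Reg}_{\rm exp}\ge0$, so a robust algorithm finds an $(R/N)$-optimal arm with probability $1-\delta$. For small $\eta$ and $\delta$, finding an $\eta$-optimal Bernoulli arm with this confidence requires $\Omega(k\eta^{-2}\ell)$ samples in the worst case [Mannor and Tsitsiklis, 2004, Theorem 1]. So $R=\Omega(\lambda\sqrt{kT\ell})$ is necessary. Proposition 1 matches this when $\lambda\ge1$ and $\delta\le1/k$ is small.

### 6.2 Proof

The next lemma replaces the Bayesian identity from the introduction. It says that an arm can be poorly estimated only if the algorithm is far ahead of it. Its proof is in Appendix B.

**Lemma 2.** *Suppose $B:=(2\kappa+20)S\le T$. Run Algorithm 1 on at most $T$ consecutive periods, and let $A$ and $G_i$ denote sums over those periods. With probability at least $1-\delta'$,*
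$$\kappa|\hat G_i-G_i|\le A-G_i+B\qquad\text{for every arm }i.$$

*Proof of Proposition 1.* Here $B=R$. Put $g=G_{I^*}-G_{\hat I}$ and $X=A-G_{I^*}+R$. Since $\hat G_{\hat I}\ge\hat G_{I^*}$, the gap $g$ is at most the sum of the absolute estimation errors of these two arms. On the event of Lemma 2 this gives $\kappa g\le X+(X+g)$, that is, $\lambda g\le X$. Therefore $\mathrm{Reg}=R-X+\lambda g\le R$. ∎

## 7 Result 2: the exact price of robustness

### 7.1 Preliminaries: the asymptotic regime

We fix $k$ and let $\lambda$, $R$ and $\delta$ depend on $T$.

**Assumption 1.** As $T\to\infty$, we have $\lambda\to\infty$, $\ \delta\le1/T$, $\ R/(\lambda\sqrt{T\ell})\to\infty$ and $R/T\to0$.

The ratio $\lambda$ may grow arbitrarily slowly. The conditions on $R$ place it between the limit in Remark 1 and the cost of an RCT.

### 7.2 Main result

**Proposition 2.** *Suppose Assumption 1 holds.*

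*(a) For every sequence of $(R,\delta)$-robust algorithms and every stationary instance $\nu$,*
$$\mathbb E_\nu[\mathrm{Reg}]\ge\mathbb E_\nu[\mathrm{Reg}_{\rm exp}]\ge(\Gamma_\nu-o(1))\,\lambda^2\log(1/\delta)\log(T/R).$$

*(b) There is a sequence $\epsilon\to0$, not depending on the environment, for which Algorithm 2 with $K=(1+40\epsilon)\lambda^2\ell$ is $(R,\delta)$-robust for all large $T$. On every stationary instance $\nu$ it satisfies*
$$\mathbb E_\nu[\mathrm{Reg}]\le(\Gamma_\nu+o(1))\,\lambda^2\log(1/\delta)\log(T/R).$$

### 7.3 Inferior arms must be compared with each other

The information balance condition of Qin and Russo [2022] compares each challenger with the best arm. In (1), those comparisons give $n_j\ge\sigma_j^2/\Delta_j^2$. Doubling these values and taking $n_1$ large satisfies all the constraints. Hence
$$\sum_{j\ne1}\frac{\sigma_j^2}{\Delta_j}\le\Gamma_\nu\le2\sum_{j\ne1}\frac{\sigma_j^2}{\Delta_j}.$$

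The left inequality is an equality when $k=2$. It is strict whenever $k\ge3$, because at $n_j=\sigma_j^2/\Delta_j^2$ the constraint for two inferior arms would read $\Delta_i^2+\Delta_j^2\le\Delta_{ij}^2$. These constraints arise because the leader may collapse and leave two former losers in contention.

If $k\ge3$ and the inferior arms are identical, the right inequality is an equality. To see this, average the constraints over pairs of inferior arms and apply Jensen's inequality.

### 7.4 Robustness in expectation

**Proposition 3.** *(a) Suppose $\lambda\to\infty$ and $1\le R=o(T)$. For algorithms that are $R$-robust in expectation, and every stationary instance $\nu$,*
$$\mathbb E_\nu[\mathrm{Reg}_{\rm exp}]\ge(\Gamma_\nu/512-o(1))\,\lambda^2\log(T/R).$$

*(b) Suppose Assumption 1 holds with $\delta=1/T$, and $\lambda^2/\log T\to\infty$. For a suitable sequence $\epsilon\to0$, Algorithm 2 with $K=50\lambda^2\log k$ is $R$-robust in expectation for all large $T$. On every stationary instance $\nu$ it satisfies*
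$$\mathbb E_\nu[\mathrm{Reg}]\le(50\,\Gamma_\nu\log k+o(1))\,\lambda^2\log(T/R).$$

Part (a) has a consequence for standard methods. Suppose $\lambda^2\ge\log T$, and take any sampling rule with $O(\log T)$ stationary regret, including a best-of-both-worlds rule. Its worst-case expected total regret is then $\Omega(T)$, however the deployed arm is chosen.

### 7.5 Proof outline

**Lower bound (Appendices A and C).** Nature picks two arms and a time $t$. Before $t$, it perturbs their rewards slightly, in inverse proportion to their sampling probabilities. After $t$, it stages a comeback that leaves the sign of the perturbation to decide the winner. The algorithm gains at most $\Delta_{ij}t$ from the comeback, so it must resolve differences of size $\Delta_{ij}t/\lambda$. This bounds a sum of inverse propensities for every $t$. Averaging these bounds with weights $t^{-3}$ yields the constraints of (1).

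**Upper bound (Appendix D).** The monitor certifies a lead of about $d_iu_\tau$ over each arm $i$, up to the slack $R/2$. It also certifies the variance of the audit. If arm $j$ is deployed when $i$ is best, their totals are close, so the lead over the best arm is at least about $d_{ij}u_\tau$. By (2), $\lambda$ times the audit error is smaller than this. Errors made after the alarm are paid for by Lemma 2.

## 8 Conclusions and extensions

Without a prior, an experimenter can still reach a standardized decision with optimal worst-case welfare. In stable environments the cost of this protection is quadratic in the relative size of the deployment.

**Policy learning.** Proposition 1 extends to any finite class $\Pi$ of maps from observed contexts to arms that contains the constant maps, under any fixed context sequence. Place the exponential weights on $\Pi$, let $w_{t,i}$ be the total weight of the policies recommending arm $i$, and replace $\log(3k/\delta)$ by $\log(3|\Pi|/\delta)$. The proof is unchanged, with maxima and union bounds taken over $\Pi$.

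**Open questions.** We have not determined the sharp constant for bounded $\lambda$, where nature's perturbations are no longer small. The sharp constant in Proposition 3 is also open. Algorithm 2 is designed for asymptotic analysis, and a practical version with the same limit would be valuable.

## A Two-day environments and the proof of Lemma 1

All of our lower bounds use the following construction. Its last step, which compares two alternatives through an intermediate measure, follows Hoeffding [1960].

**Lemma 3.** *Fix an algorithm, a stationary instance $\nu$, arms $i\ne j$, an integer $1\le t\le T/3$, and $\underline\rho>0$. For $s\le t$ and $h\in\{i,j\}$, choose numbers $\rho_{s,h}\ge\max\{\mathbb P_\nu(I_s=h),\underline\rho\}$, and set*
$$W=\sum_{s\le t}\Big(\frac{\sigma_i^2}{\rho_{s,i}}+\frac{\sigma_j^2}{\rho_{s,j}}\Big).$$
*Let $0<g\le t$ satisfy $\zeta:=g/(W\underline\rho)\le1/2$, and put $H=g^2/W$. There are environments $\nu^+$ and $\nu^-$ such that:*

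1. *in each, $G_{I^*}-G_h\ge g$ for all $h\ne I^*$;*
2. *in each, $\mathrm{Reg}_{\rm exp}\ge-\Delta_{ij}t$ surely;*
3. $\displaystyle \mathbb P_+(\hat I\ne I^*)+\mathbb P_-(\hat I\ne I^*)\ge\exp\Big(-\sqrt H-\frac{H}{2(1-\zeta)}\Big).$

*Proof.* Assume without loss of generality that $\theta_i\ge\theta_j$, so $\Delta_{ij}=\Delta_j$. Let $\nu^0$ agree with $\nu$ through period $t$. Afterwards its rewards are deterministic and constant in time. They total $2t$ for arm $j$, $2t-(\theta_i-\theta_j)t$ for arm $i$, and zero for the other arms. They lie in $[0,1]$ because $T-t\ge2t$. Under $\nu^0$ we have $G_i=G_j=\theta_jt+2t$, and every other total is at most $t$.

For $s\le t$ define
$$f_{s,i}(y)=\frac{g\,(y-\theta_i)}{W\rho_{s,i}},\qquad f_{s,j}(y)=-\frac{g\,(y-\theta_j)}{W\rho_{s,j}},$$
and $f_{s,h}=0$ for the other arms. Each $f_{s,h}$ has mean zero under $\nu_h$, and $|f_{s,h}|\le\zeta$. For $s\le t$, let $\nu^\pm_{s,h}$ have density $1\pm f_{s,h}$ with respect to $\nu_h$. After period $t$, let $\nu^\pm$ agree with $\nu^0$.

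Put $g_h=(g/W)\sum_{s\le t}\sigma_h^2/\rho_{s,h}$ for $h\in\{i,j\}$, so that $g_i+g_j=g$. Under $\nu^+$, the total $G_i$ rises by $g_i$ and $G_j$ falls by $g_j$. Hence $I^*=i$ and claim 1 holds. Only the means of arm $i$ are raised, so $A\le\theta_1t+g_i+2t$. Since $G_{I^*}=\theta_jt+g_i+2t$, claim 2 holds. The same argument applies to $\nu^-$, where $I^*=j$.

Let $Z_s=f_{s,I_s}(Y_s)$. The likelihood ratios against $\nu^0$ are $\Lambda_\pm=\prod_{s\le t}(1\pm Z_s)$. Under $\nu^0$ the $Z_s$ are martingale differences, and
$$\mathbb E_0\sum_sZ_s^2=\frac{g^2}{W^2}\sum_{s\le t}\sum_{h\in\{i,j\}}\frac{\mathbb P_\nu(I_s=h)\,\sigma_h^2}{\rho_{s,h}^2}\le H.$$
It follows that $\mathbb E_0|\sum_sZ_s|\le\sqrt H$. Since $\log(1+x)\ge x-x^2/(2(1-\zeta))$ for $|x|\le\zeta$,
$$\log\min\{\Lambda_+,\Lambda_-\}\ge-\Big|\sum_sZ_s\Big|-\frac{\sum_sZ_s^2}{2(1-\zeta)}.$$
The left side of claim 3 is at least $\mathbb P_+(\hat I\ne i)+\mathbb P_-(\hat I=i)\ge\mathbb E_0\min\{\Lambda_+,\Lambda_-\}$. Jensen's inequality finishes the proof. ∎

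*Proof of Lemma 1.* Take $i=1$, any $j\neq1$, $t=\lfloor T/3\rfloor$, $\underline\rho=B/t$ and $\rho_{s,h}=\mathbb P_\nu(I_s=h)+B/t$. Then $\sum_s\rho_{s,j}\le2B/\Delta_j$. By Cauchy–Schwarz, $W\ge g^2$ for $g=t\sqrt{\sigma_j^2\Delta_j/(2B)}$.

If $B\ge B_0:=8/(\sigma_j^2\Delta_j)$, then $g\le t$, $H\le1$ and $\zeta\le t/(gB)\le1/2$. By Lemma 3, one of $\nu^\pm$ has $\mathbb E[\mathrm{Reg}_{\rm dep}]\ge\lambda ge^{-2}/2\ge cN/\sqrt B$. ∎

## B Proof of Lemma 2

We follow the analysis of Exp3.P while keeping track of the bonus. The hypothesis gives $kb=S/T\le1/20$ and $(\kappa+1)b\le1$. Thus $p_{t,i}z_{t,i}\le2$ and $bz_{t,i}\le1$. We use the inequality $e^x\le1+x+x^2$, valid for $x\le1$.

**Estimation error.** Put $e_i=\hat G_i-G_i$ and $V_i=\sum_t1/p_{t,i}$. The increments of $e_i$ are martingale differences. They are bounded by $1/b$ and have conditional variance at most $1/p_{t,i}$. Hence $\mathbb E\exp(\pm be_i-b^2V_i)\le1$.

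Note that $bS=\log(3k/\delta')$. By Markov's inequality and the Azuma–Hoeffding inequality, with probability at least $1-\delta'$,
$$|e_i|\le bV_i+S\quad\text{for all }i,\qquad\sum_tY_t\le A+S.\tag{3}$$

**Exponential weights.** Let $Z=\max_i\sum_tz_{t,i}$. Telescoping the logarithm of the total weight gives
$$Z\le\frac{\log k}{b}+\sum_{t,h}w_{t,h}\big(z_{t,h}+bz_{t,h}^2\big).$$
Multiply by $1-2kb$ and use $(1-2kb)w_{t,h}\le p_{t,h}$. We have $(\log k)/b\le S$, as well as
$$\sum_{t,h}p_{t,h}z_{t,h}\le\sum_tY_t+(\kappa+1)S,\qquad\sum_{t,h}p_{t,h}z_{t,h}^2\le2\sum_{t,h}z_{t,h}\le2kZ.$$
Therefore
$$(1-4kb)Z\le\sum_tY_t+(\kappa+2)S\le\tfrac32T.$$
It follows that $Z\le2T$ and $4kbZ\le8S$. On the event (3), we conclude that $Z\le A+(\kappa+11)S$.

**Conclusion.** On the same event, for every arm $i$,
$$Z\ge G_i+e_i+(\kappa+1)bV_i\ge G_i+\kappa|e_i|-(\kappa+1)S.$$
Comparing the two bounds on $Z$ proves the lemma. ∎

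## C Proof of the lower bounds in Propositions 2 and 3

Set $K=\lambda^2\ell$ for Proposition 2, and $K=\lambda^2/512$ for Proposition 3. In both cases we must show $\mathbb E_\nu[\mathrm{Reg}_{\rm exp}]\ge(\Gamma_\nu-o(1))KL$. Fix $\epsilon\in(0,1/2)$ and define
$$\rho_{s,h}=\mathbb P_\nu(I_s=h)+\frac{\epsilon K}{s},\qquad t_1=\lceil R/\epsilon\rceil,\qquad t_2=\lfloor T/3\rfloor.$$

**Step 1: a constraint at every time.** Fix $i\ne j$, and let $W_t$ be the sum in Lemma 3. We claim that, uniformly over $t_1\le t\le t_2$,
$$W_t\le(1+o(1))\frac{(\Delta_{ij}+2\epsilon)^2t^2}{2K}.\tag{4}$$

We may assume $W_t\ge\Delta_{ij}^2t^2/(2K)$. Apply Lemma 3 with $\underline\rho=\epsilon K/t$ and with $g=O(t/\lambda)$ as specified below. Its hypotheses hold for large $T$, because $g/t\to0$ and $\zeta\le2g/(\epsilon\Delta_{ij}^2t)\to0$. In both environments,
$$\mathrm{Reg}\ge-\Delta_{ij}t+\lambda g\,\mathbf 1\{\hat I\ne I^*\}.\tag{5}$$

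For Proposition 2, take $\lambda g=(\Delta_{ij}+2\epsilon)t$. By (5), a wrong deployment gives $\mathrm{Reg}\ge2\epsilon t>R$, so the two error probabilities sum to at most $2\delta$. Lemma 3 gives
$$\sqrt H+\frac{H}{2(1-\zeta)}\ge\ell-\log2.$$
Since $\ell\to\infty$, we get $g^2/W_t=H\ge(2-o(1))\ell$, which is (4).

For Proposition 3, take $\lambda g=16(\Delta_{ij}+\epsilon)t$. Taking expectations in (5) and using $R\le\epsilon t$, each error probability is at most $1/16$. Lemma 3 gives $\sqrt H+H\ge\log8>2$, so $H\ge1$. Thus $W_t\le g^2$, which implies (4).

**Step 2: averaging over time scales.** Let $t_3=\lfloor\epsilon t_2\rfloor$ and $n_h=(KL)^{-1}\sum_{s=t_1}^{t_3}\rho_{s,h}$. The harmonic sums over $[t_1,t_2]$ and $[t_1,t_3]$ are both $(1+o(1))L$. For $s\le t_3$,
$$\sum_{t=s}^{t_2}\frac{2}{t^3}\ge\frac1{s^2}-\frac1{t_2^2}\ge\frac{1-\epsilon^2}{s^2}.$$
Multiply (4) by $2/t^3$, sum over $t_1\le t\le t_2$, and exchange the order of summation. This gives
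$$(1-\epsilon^2)\sum_{s=t_1}^{t_3}\frac1{s^2}\Big(\frac{\sigma_i^2}{\rho_{s,i}}+\frac{\sigma_j^2}{\rho_{s,j}}\Big)\le(1+o(1))(\Delta_{ij}+2\epsilon)^2\frac LK.$$
By Cauchy–Schwarz, $\sum_{s=t_1}^{t_3}1/(s^2\rho_{s,h})\ge(1-o(1))L/(Kn_h)$. Hence, for all $i\ne j$,
$$\frac{\sigma_i^2}{n_i}+\frac{\sigma_j^2}{n_j}\le(c_\epsilon+o(1))\Delta_{ij}^2,\qquad c_\epsilon=\frac{(1+2\epsilon/\Delta_{\min})^2}{1-\epsilon^2}.$$
So $(c_\epsilon+o(1))\,n$ is feasible for (1), and
$$\mathbb E_\nu[\mathrm{Reg}_{\rm exp}]\ge\sum_h\Delta_h\sum_{s=t_1}^{t_3}\Big(\rho_{s,h}-\frac{\epsilon K}s\Big)\ge\Big(\frac{\Gamma_\nu}{c_\epsilon}-k\epsilon-o(1)\Big)KL.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

## D Proof of the upper bounds in Propositions 2 and 3

### D.1 Conventions

Fix $\epsilon$ until the last paragraph. Asymptotic statements may depend on $\epsilon$, $k$ and the parameter sequence, but they are uniform over environments.

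In both propositions $K/\ell\to\infty$, and $K\le2\lambda^2\ell$ for large $T$. By Assumption 1, $\lambda^2\ell L/R=(\lambda^2\ell T/R^2)(RL/T)\to0$. Consequently
$$\ell\ll M\ll K,\qquad(K+\lambda M)L=o(R),\qquad\sum_{t\le T}1/u_t\le(1+o(1))L.\tag{6}$$

Whenever (2) is solved, $\epsilon\le v_i\le1/2$ and $\epsilon\le d_{ij}\le1$. The point $n_i\equiv\epsilon^{-2}$ is then feasible, so the solution satisfies $\sum_in_i\le2k\epsilon^{-3}$. The constraints give $n_i\ge\epsilon$. By (6), the sampling probabilities are valid for large $T$. The constant $B$ of Lemma 2 for the fallback is $O(\lambda\sqrt{T\ell})=o(R)$, so that lemma applies.

Call an event *negligible* if its probability is $O(\delta^3)$. Since $|\mathrm{Reg}|\le T^2$ for large $T$ and $\delta\le1/T$, such events contribute $o(1)$ to expected regret.

We use Bernstein's inequality in the following form [Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6]. Take a sum of independent centered terms, each bounded in absolute value by $c$, with total variance at most $v$. It exceeds $\sqrt{2vx}+cx$ with probability at most $e^{-x}$. The maximum of $k$ such sums has mean at most $\sqrt{2v\log k}+c\log k$.

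### D.2 What the monitor certifies

Generate all potential rewards and all monitor and audit draws in advance, as if the main phase never ended. Let $\mathcal M$ be the $\sigma$-field generated by the pilot, the monitor draws, and the rewards of the monitored arms. Then $\tau$ is $\mathcal M$-measurable. Write $u=u_\tau$.

Let $q_{s,i}$ be the mean of $(Y-m_i)^2$ for $Y\sim\nu_{s,i}$, with $m_i$ held fixed. Given the pilot, the means of $D_{t,i}$ and $Q_{t,i}$ are
$$\bar D_{t,i}=\sum_{kM<s\le t}(\mu_{s,i}-m_i),\qquad\bar Q_{t,i}=\sum_{kM<s\le t}u_s(q_{s,i}-v_i).$$

Given the pilot, both $D_{t,i}/u_t$ and $Q_{t,i}/u_t^2$ are sums of independent terms bounded by $1/M$, with total variance at most $1/M$. Apply Bernstein's inequality with $x=4\ell$, and take a union bound over $t$ and $i$. Apply it also to the number of monitor periods. Since $M\gg\ell$, there is an event $\mathcal E\in\mathcal M$, with negligible complement, on which there are $O(ML)$ monitor periods and
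$$|D_{t,i}-\bar D_{t,i}|\le\epsilon^2u_t/2,\qquad|Q_{t,i}-\bar Q_{t,i}|\le\epsilon^2u_t^2/2\qquad\text{for all }t,i.\tag{7}$$
Similarly, there are $O(KL)$ audit periods outside a negligible event.

At time $\tau$, the two statistics overshoot their thresholds by at most $u/M$ and $u^2/M$. Also $\sum_{s\le\tau}u_s\le u^2/2+u$ and $v_i\ge\epsilon$. So on $\mathcal E$, for large $T$,
$$|\bar D_{\tau,i}|\le3\epsilon^2u,\qquad\sum_{kM<s\le\tau}u_sq_{s,i}\le\frac{v_iu^2}2+4\epsilon^2u^2\le(1+8\epsilon)\frac{v_iu^2}{2}.\tag{8}$$

### D.3 The audit error

Use superscripts 0 and 1 for sums over the periods up to $\tau$ and after $\tau$. Let $J$ be the set of periods in $(kM,\tau]$ that monitor no arm, and define
$$\xi_i=\sum_{s\in J}\Big[\frac{\mathbf 1\{s\text{ audits }i\}}{\rho_{s,i}}(Y_s-m_i)-(\mu_{s,i}-m_i)\Big].$$
Only pilot and monitor periods are missing from $J$. Hence on $\mathcal E$,
$$|\hat G_i^0-G_i^0-\xi_i|=O(ML)=o(R/\lambda).\tag{9}$$

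Given $\mathcal M$, the difference $\xi_j-\xi_i$ is a sum of independent centered terms bounded by $2u/(\epsilon K)$. A period audits at most one arm. So on $\mathcal E$, for $i\ne j$, (8) and (2) give
$$\mathrm{Var}(\xi_j-\xi_i\mid\mathcal M)\le\sum_{s\in J}\frac{u_s}{K}\Big(\frac{q_{s,i}}{n_i}+\frac{q_{s,j}}{n_j}\Big)\le(1+8\epsilon)\frac{d_{ij}^2u^2}{2K}.\tag{10}$$
Since $K\gg\ell$, Bernstein's inequality with $x=3\ell$ shows that, outside a negligible event,
$$\max_{i,j}(\xi_j-\xi_i)\le\epsilon^3u.\tag{11}$$

If the main phase is skipped, then $\xi=0$ and (9) holds. We include this case in $\mathcal E$ and, for the analysis, reset every $d_h$ to zero. In all cases, each $d_h$ is therefore either zero or at least $\epsilon$.

### D.4 The lead over each arm

Work outside the negligible events above, and on the event of Lemma 2 for the fallback. That lemma is applied conditionally on the history at time $\tau$. Put $e_h=\hat G_h^1-G_h^1$.

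By (6), the leader is played in all but $o(R)$ periods up to $\tau$. Hence $A^0\ge G_a^0-o(R)$. If $d_h>0$, then (8) gives
$$G_a^0-G_h^0\ge d_h(\tau-kM)-6\epsilon^2u-kM\ge(1-6\epsilon)d_hu-R/2-2kM.$$
The final bound also holds if $d_h=0$, since then $h=a$ or $\tau=kM$.

Now add the inequality of Lemma 2. There is a deterministic $r=o(R)$ such that $X:=A-G_{I^*}+R/2+r$ satisfies
$$X+(G_{I^*}-G_h)\ge(1-6\epsilon)d_hu+(\lambda/\epsilon)|e_h|\qquad\text{for every arm }h.\tag{12}$$
In particular $X\ge0$. With $g=G_{I^*}-G_{\hat I}$, we have
$$\mathrm{Reg}=R/2+r-X+\lambda g.\tag{13}$$

The deployment rule and (9) give $g\le\xi_{\hat I}-\xi_{I^*}+|e_{\hat I}|+|e_{I^*}|+o(R/\lambda)$. Bounding the two fallback errors by (12) yields
$$\lambda g\le\lambda(\xi_{\hat I}-\xi_{I^*})+2\epsilon(X+g)+o(R).\tag{14}$$

### D.5 Robustness with high probability

Let $K=(1+40\epsilon)\lambda^2\ell$. For $\epsilon\le1/100$ we have $(1+8\epsilon)(1+\epsilon)\le(1+40\epsilon)(1-11\epsilon)^2$. Apply Bernstein's inequality with (10) and $x=(1+\epsilon)\ell$. Outside an event of probability $k^2\delta^{1+\epsilon}$, for large $T$ and all $i\ne j$,
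$$\lambda(\xi_j-\xi_i)\le(1-11\epsilon)d_{ij}u+O(u/\lambda)\le(1-10\epsilon)d_{ij}u.$$
If the main phase was skipped, the two ends of this inequality are both zero.

Applying (12) to $I^*$ and to $\hat I$ gives $(1-6\epsilon)\max\{d_{I^*},d_{\hat I}\}u\le X+g$. Hence $\lambda(\xi_{\hat I}-\xi_{I^*})\le(1-4\epsilon)(X+g)$. For large $T$, inequality (14) now gives
$$\lambda g\le(1-2\epsilon)(X+g)+o(R)\le\frac{\lambda}{1+\lambda}(X+g)+o(R).$$
This rearranges to $\lambda g\le X+o(R)$. By (13), $\mathrm{Reg}\le R/2+o(R)\le R$. The excluded events have total probability $k^2\delta^{1+\epsilon}+O(\delta^3)$, which is at most $\delta$ for large $T$.

### D.6 Robustness in expectation

Let $K=50\lambda^2\log k$. Define
$$\mathcal S=\{h:G_{I^*}-G_h\le\epsilon^2u\},\qquad\bar d=\max_{h\in\mathcal S}d_h,\qquad\Xi=\max_{h\in\mathcal S}(\xi_h-\xi_{I^*})\ge0.$$
The first two are $\mathcal M$-measurable. Since $\bar d$ is zero or at least $\epsilon$, inequality (12) gives $X\ge(1-7\epsilon)\bar du$.

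If $\hat I\notin\mathcal S$, then $g>\epsilon^2u$. So (11) implies $\xi_{\hat I}-\xi_{I^*}\le\Xi+\epsilon g$ in every case. Substituting in (14) gives $\lambda g\le2\lambda\Xi+4\epsilon X+o(R)$. By (13), outside a negligible event,
$$\mathrm{Reg}\le R/2+o(R)+\big(2\lambda\Xi-\bar du/2\big).\tag{15}$$

If $\bar d=0$, then either $\mathcal S$ is a singleton or the main phase was skipped, so $\Xi=0$. Otherwise $\bar d\ge\epsilon$. On $\mathcal E$, the maximal form of Bernstein's inequality and (10) then give
$$2\lambda\,\mathbb E[\Xi\mid\mathcal M]\le2\lambda\Big(\bar du\sqrt{\frac{2\log k}K}+\frac{2u\log k}{\epsilon K}\Big)=\Big(\frac25+o(1)\Big)\bar du.$$
So on $\mathcal E$, for large $T$, the bracket in (15) has nonpositive conditional mean. It is also at least $-T$, so negligible events add only $o(1)$. Thus $\mathbb E[\mathrm{Reg}]\le R/2+o(R)\le R$.

### D.7 Cost on stationary instances

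Let $\nu$ be stationary with $\Delta_{\min}>2\epsilon$. Call the pilot *accurate* if every empirical mean and variance is within $\epsilon^2/2$ of its true value. Since $M\gg\ell$, Hoeffding's inequality for $Y$ and $Y^2$ shows that an inaccurate pilot is negligible.

After an accurate pilot, $a=1$ and $|d_i-\Delta_i|\le\epsilon^2$, so the main phase is entered. Moreover $|\bar D_{t,i}|\le\epsilon^2u_t/2$. We also have $\bar Q_{t,i}\le0$, because $q_{s,i}=\sigma_i^2+(m_i-\theta_i)^2\le v_i$. By (7), no alarm occurs on $\mathcal E$. By (9) and (11), each estimated difference of totals then has error at most $\epsilon^3u_T+o(R)<\Delta_{\min}T$. So $\hat I=1$ outside a negligible event.

Let $\Gamma_\nu^\epsilon$ be the supremum of $\sum_i\Delta_in_i$ over accurate pilots. Counting pilot, monitor and audit periods, and using (6),
$$\mathbb E_\nu[\mathrm{Reg}]\le kM+(kM+K\Gamma_\nu^\epsilon)\sum_{t\le T}\frac1{u_t}+o(1)\le(\Gamma_\nu^\epsilon+o(1))KL.\tag{16}$$

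Next, take any $n^0$ feasible for (1) and any $c>1$. The point $cn^0$ satisfies the constraints of (1) strictly. For small $\epsilon$ it is therefore feasible for (2) after every accurate pilot, and
$$\sum_i\Delta_in_i\le\sum_i(d_i+\epsilon)n_i\le c\sum_i(\Delta_i+2\epsilon)n_i^0.$$
This shows that $\limsup_{\epsilon\to0}\Gamma_\nu^\epsilon\le\Gamma_\nu$.

Finally, for each integer $m\ge100$, choose $T_m>T_{m-1}$ (with $T_{99}=0$) so that the following holds for $\epsilon=1/m$ and all $T\ge T_m$: the algorithm is robust, and the last $o(1)$ term in (16) is at most $1/m$. By uniformity, $T_m$ does not depend on the environment. Use $\epsilon=1/m$ when $T_m\le T<T_{m+1}$. The resulting algorithm is robust for all large $T$, and on every stationary instance it satisfies $\mathbb E_\nu[\mathrm{Reg}]\le(\Gamma_\nu+o(1))KL$. Substituting the two values of $K$ proves Propositions 2(b) and 3(b). ∎
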